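# Strong isomorphism and the threshold for cooperation in $n$-player Eisert-Wilkens-Lewenstein games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frąckiewicz proposed that a quantum game scheme should turn strongly isomorphic games into strongly isomorphic games. We ask how much cooperation this criterion allows in the Eisert-Wilkens-Lewenstein scheme when the strategy sets may be chosen freely. For three or more players, and for two players with non-maximal entanglement, we determine which sets of diagonal and antidiagonal strategies occur in schemes satisfying the criterion. For symmetric games we deduce the exact largest temptation at which such a scheme can have an equilibrium where everybody cooperates with probability one. The threshold depends on the parity of the number $n$ of players, and for even $n\ge4$ it jumps at maximal entanglement. For $n\geq 3$ and maximal entanglement, a single two-parameter strategy set attains it. For two maximally entangled players we find only the best bound that does not involve the punishment payoff.

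## 1 Introduction

The quantum solution of the Prisoner's Dilemma depends on a choice of strategy set. Eisert, Wilkens and Lewenstein (EWL) [1] found a cooperative equilibrium in a two-parameter family of unitary operators. It disappears in $\mathsf{SU}(2)$ [2], and other two-parameter families have other equilibria [3].

Frąckiewicz [4] suggested a way to choose: the scheme should preserve strong isomorphism. He proved that $\mathsf{SU}(2)$ does so for any number of players, showed that the customary two-parameter set does not, and concluded that the criterion singles out $\mathsf{SU}(2)$. Invariant sets of three and four strategies were later found for two players [5, 6]. The four-strategy sets give no fully cooperative equilibrium [7].

The arguments of [4, 6] rest on closure under $U\mapsto-\mathrm i\sigma_xU$. A player who has this move can reverse her own bit of the outcome without affecting the others, so she can always defect. The definition of isomorphism demands less, because reordering one player's classical strategies may be compensated by renaming the quantum strategies of *all* players. This leads to our question: **how large a temptation can be withstood by any strategy sets that preserve strong isomorphism?**

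Consider a symmetric $n$-player game with two strategies per player. Let $R$ be the payoff when all cooperate, $P$ the payoff when all defect, $T>R$ the payoff of a lone defector, and $S$ that of a lone cooperator. Let $\gamma\in(0,\pi/2]$ be the entanglement parameter, and assume that

$$n\ge3\qquad\text{or}\qquad n=2\ \text{ and }\ \gamma<\pi/2. \tag{$*$}$$

We prove that some invariant scheme has an equilibrium in which all cooperate with probability one if and only if $P\le R$ and

$$T-R\le\frac{\sin^2\gamma}{2}\Big(1-\sin\frac\pi m\Big)(T-S),\qquad m=\begin{cases}2n& n\text{ odd},\\ \max(n,4)& n\text{ even},\ \gamma<\pi/2,\\ \infty& n\text{ even},\ \gamma=\pi/2.\end{cases}\tag{1}$$

Entanglement thresholds have been computed before for particular strategy sets [3, 8, 9]. Bound (1) holds for all invariant sets at once, with no assumption of continuity or closure.

The set that is optimal at $\gamma=\pi/2$ belongs to a family introduced by Flitney and Hollenberg [3]. They found its cooperative equilibrium in the standard two-player dilemma, but did not consider isomorphism.

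## 2 Preliminaries

### 2.1 Strong isomorphism

We use the notion of [4, 10].

**Definition 1.** A *strong isomorphism* between games $(N,(A_i),(u_i))$ and $(N,(A_i'),(u_i'))$ consists of a permutation $\eta$ of $N=\{1,\dots,n\}$ and bijections $f_i\colon A_i\to A'_{\eta(i)}$ such that $u_i(s)=u'_{\eta(i)}(f(s))$ for all $i$ and $s$. Here $f(s)_{\eta(i)}=f_i(s_i)$.

In our classical games $A_i=\mathbb Z_2$, so outcomes are vectors $x\in\mathbb Z_2^n$. We write $e_i$ for the unit vectors, $\bar x$ for the complement of $x$, and $|x|$ for its number of ones. Isomorphisms of such games are given by *relabellings* $f=(\eta,g)$, where $g\in\mathbb Z_2^n$ and $f(x)_{\eta(i)}=x_i+g_i$.

### 2.2 Eisert-Wilkens-Lewenstein scheme

Following [1, 4, 11], put

$$U(\theta,\alpha,\beta)=\begin{pmatrix}e^{\mathrm i\alpha}\cos\frac\theta2&\mathrm ie^{\mathrm i\beta}\sin\frac\theta2\\ \mathrm ie^{-\mathrm i\beta}\sin\frac\theta2&e^{-\mathrm i\alpha}\cos\frac\theta2\end{pmatrix},\qquad J=\cos\tfrac\gamma2\,\mathbb 1+\mathrm i\sin\tfrac\gamma2\,\sigma_x^{\otimes n}.$$

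A *scheme* is a choice of sets $D_1,\dots,D_n\subseteq\mathsf{SU}(2)$, each containing $\{U(\theta,0,0):\theta\in[0,\pi]\}$. The profile $(U_i)$ produces the outcome $x$ with probability

$$p(x)=|\langle x|J^\dagger(U_1\otimes\dots\otimes U_n)J|0\dots0\rangle|^2 .$$

In the quantum game $\Gamma_{EWL}$, player $i$ chooses from $D_i$ and receives $\sum_xp(x)u_i(x)$. The setting of [4] is $\gamma=\pi/2$.

**Definition 2.** A scheme is *invariant* if $\Gamma_{EWL}$ and $\Gamma'_{EWL}$ are strongly isomorphic whenever $\Gamma$ and $\Gamma'$ are. It *sustains* an outcome $x$ of $\Gamma$ if $\Gamma_{EWL}$ has a Nash equilibrium with $p(x)=1$.

The quantum isomorphism may depend on the payoffs, and it need not preserve the classical strategies. Our necessary conditions use only $\mathbb 1,\mathrm i\sigma_x\in D_i$, so they also cover finite extensions such as those of [5, 6].

Describe a strategy by the unit vector

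$$z=(z(0),z(1))=\big(e^{\mathrm i\alpha}\cos\tfrac\theta2,\ e^{-\mathrm i\beta}\sin\tfrac\theta2\big).$$

Then $\langle t|U|0\rangle=\mathrm i^tz(t)$ and $\langle 1-t|U|1\rangle=\mathrm i^t\bar z(t)$ for $t=0,1$. For a profile put $Z(x)=\prod_iz_i(x_i)$. Expanding $J$ and $J^\dagger$ gives $p=p^+$, where

$$p^\pm(x)=\big|\operatorname{Re}Z(x)+\mathrm i\cos\gamma\operatorname{Im}Z(x)\pm\mathrm i^n(-1)^{|x|}\sin\gamma\operatorname{Im}Z(\bar x)\big|^2.\tag{2}$$

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. If $z(t)\ne0$, we call $(t,\arg z(t)^2)\in\mathbb Z_2\times\mathbb T$ a *component* of the strategy, with weight $|z(t)|^2$.

A strategy with only one component $(t,\phi)$ is *monomial*, that is, diagonal or antidiagonal. It is determined up to sign by its *type* $t$ and its *phase* $\phi$. The *phase set* $E_i\subseteq\mathbb Z_2\times\mathbb T$ consists of the monomial strategies in $D_i$. It contains the classical strategies $(0,0)$ and $(1,0)$.

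**Lemma 1.**

(a) *A monomial profile with type vector $x$ and total phase $\Phi=\sum\phi_i$ gives $p(\bar x)=\sin^2\gamma\sin^2(\Phi/2)$ and $p(x)=1-p(\bar x)$.*

(b) *If all players but one use monomial strategies, then $p$ is the weighted average of the distributions obtained by replacing the remaining strategy with its components.*

(c) *Under $(*)$, if $p$ is concentrated on a pair $\{x,\bar x\}$, then the profile is monomial.*

*Proof.* In (a) and (b) we have $Z(y)Z(\bar y)=0$ for every $y$, so both follow from (2).

In (c), the state $(\bigotimes U_i)J|0\dots0\rangle$ lies in the span of $|x\rangle$ and $|\bar x\rangle$, because $J$ preserves this span. Hence the reduced state $U_i\operatorname{diag}(\cos^2\frac\gamma2,\sin^2\frac\gamma2)U_i^\dagger$ of qubit $i$ is diagonal. For $\gamma<\pi/2$ this makes $U_i$ monomial.

For $n\ge3$, the support of the reduced state of qubits $i,j$ contains $U_i|0\rangle\otimes U_j|0\rangle$. It lies in the span of $|x_ix_j\rangle$ and $|\bar x_i\bar x_j\rangle$, whose only product vectors are multiples of these two. Again $U_i$ is monomial. ∎

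**Lemma 2.** *The following operations on profiles act on the pair $(p^+,p^-)$ as shown. All factors $\lambda_i$ have modulus one.*

| Operation | Outcome $x$ moves to | $p^+$ and $p^-$ are exchanged |
|---|---|---|
| permuting the players | the permuted vector | no |
| $z_i\mapsto(z_i(1),z_i(0))$ for one $i$ | $x+e_i$ | yes |
| $z_i\mapsto(z_i(0),-z_i(1))$ for one $i$ | $x$ | yes |
| $z_i\mapsto\bar z_i$ for all $i$ | $x$ | if $n$ is even |
| $z_i\mapsto\lambda_iz_i$ with $\prod\lambda_i=\pm1$ | $x$ | no |
| $z_i\mapsto\lambda_iz_i$ with $\prod\lambda_i=\pm\mathrm i$, for $\gamma=\pi/2$ | $\bar x$ | yes |

*If $n$ is odd and $\gamma=\pi/2$, then $p^+=p^-$.*

*Proof.* Substitute into (2). In the last row the new expression inside the modulus is, up to an overall sign, $-\operatorname{Im}Z(x)\pm\mathrm i^n(-1)^{|x|}\operatorname{Re}Z(\bar x)$. This is $\pm\mathrm i^n(-1)^{|x|}$ times the old expression for $p^\mp(\bar x)$. For odd $n$ and $\gamma=\pi/2$, one of the two nonzero terms in (2) is real and the other is imaginary. ∎

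## 3 Invariant strategy sets in the Eisert-Wilkens-Lewenstein scheme

To prove invariance, it is enough to find for each relabelling $f$ bijections $D_i\to D_{\eta(i)}$ that move the outcome distribution by $f$. It suffices to do this for generators of the group of relabellings. We start with an example.

**Example 1.** Let $\gamma=\pi/2$ and $n\geq 2$, and give every player the set

$$G=\{U(\theta,\alpha,\alpha):\theta\in[0,\pi],\ \alpha\in[0,\pi/2]\}.$$

The substitutions $\alpha\mapsto\pi/2-\alpha$ and $\theta\mapsto\pi-\theta$ are bijections of $G$. They are given by

$$\rho(z)=(\mathrm i\bar z(0),-\mathrm i\bar z(1)),\qquad\tau(z)=(\bar z(1),\bar z(0)),$$

and $\tau\rho(z)=(\mathrm iz(1),-\mathrm iz(0))$. By Lemma 2, applying $\tau\rho$ to players $i$ and $j$ shifts the outcome by $e_i+e_j$, with four exchanges of $p^\pm$.

Now apply $\tau$ to player 1 and $\rho$ to all the others. This consists of a global conjugation, one interchange of coordinates, $n-1$ sign changes, and factors with product $\mathrm i^{n-1}$. For odd $n$ it shifts the outcome by $e_1$, and exchanges do not matter. For even $n$ it sends $x$ to $\bar x+e_1$, with $n+2$ exchanges. In both cases the shift has odd weight.

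These shifts and the permutations of players generate all relabellings. Hence $G$ is invariant, although it is not closed under $U\mapsto\pm\mathrm i\sigma_xU$.

The maps in this example rotate or reflect the phases. We now show that nothing else can be needed. We call a map $(t,\phi)\mapsto(t+a,\,c+\nu\phi)$ a *rotation* if $\nu=1$ and a *reflection* if $\nu=-1$. We call it *switching* if $a=1$.

**Proposition 1.** *Assume $(*)$, and let $E_1,\dots,E_n\subseteq\mathbb Z_2\times\mathbb T$ each contain $(0,0)$ and $(1,0)$. They are the phase sets of an invariant scheme if and only if the following holds. For every relabelling $(\eta,g)$ there are $\varepsilon\in\mathbb Z_2$, $\nu\in\{\pm1\}$ and $c_i\in\mathbb T$ such that*

$$(t,\phi)\mapsto(t+g_i+\varepsilon,\ c_i+\nu\phi)\ \text{ maps }E_i\text{ onto }E_{\eta(i)}\text{ for all }i,\qquad\sum_ic_i=\varepsilon\pi,\tag{3}$$

*with $\varepsilon=0$ if $\gamma<\pi/2$. In that case one may take for $D_i$ the set $D(E_i)$ of all strategies whose components lie in $E_i$.*

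*Proof.* Suppose that (3) holds. Conjugate all the $z_i$ if $\nu=-1$, multiply $z_i$ by $e^{\mathrm ic_i/2}$, interchange its coordinates if $g_i+\varepsilon=1$, and permute the players by $\eta$. This maps $D(E_i)$ bijectively onto $D(E_{\eta(i)})$. By Lemma 2 it moves outcomes by $(\eta,g)$, possibly exchanging $p^+$ and $p^-$. An exchange can be undone by a sign change for one player, which does not alter components. So the scheme is invariant.

Conversely, consider an invariant scheme and a relabelling $f=(\eta,g)$. We apply invariance to an auxiliary game. Assign distinct unit vectors $w(x)=w(\bar x)\in\mathbb R^{n-1}$ to the $2^{n-1}$ pairs $\{x,\bar x\}$, and put

$$v(x)=\big(w(x),(-1)^{x_1}\big)\in\mathbb R^n,\qquad u_i(x)=v_i(x)+3i.$$

The expectation of $w$ is a unit vector exactly when the distribution is concentrated on one pair $\{x,\bar x\}$. In that case the expectation of $v$ determines the distribution.

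Let $\Gamma'$ be the image of this game $\Gamma$ under $f$, and take a strong isomorphism $\Gamma_{EWL}\to\Gamma'_{EWL}$. Different players have disjoint payoff ranges, so its permutation of players is $\eta$. By Lemma 1, a profile is monomial if and only if its image is, and then their distributions satisfy $p'(f(x))=p(x)$. Completing a single strategy to a profile with copies of $\mathbb 1$, we see that each bijection $D_i\to D_{\eta(i)}$ restricts to a bijection of the monomial strategies.

If a monomial profile has type vector $x$, its image has type vector $f(x)+\varepsilon(1,\dots,1)$ for some $\varepsilon$. The value of $\varepsilon$ can be read from any one player's strategy. It is therefore unchanged when another player deviates, so it is constant.

If $\varepsilon=0$, Lemma 1(a) gives $\cos\Phi'=\cos\Phi$. If $\varepsilon=1$, it gives

$$\sin^2\gamma\,\big(\sin^2\tfrac\Phi2+\sin^2\tfrac{\Phi'}2\big)=1.$$

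Taking $\Phi=0$ shows that $\gamma=\pi/2$, and then $\cos\Phi'=-\cos\Phi$. In both cases

$$\Phi'-\varepsilon\pi=\pm\Phi\qquad\text{for every monomial profile}.\tag{4}$$

Let $c_i$ be the phase of the image of $\mathbb 1\in D_i$. By (4), $\sum c_i=\varepsilon\pi$. Applying (4) with all players but $i$ using $\mathbb 1$, we find that a strategy of phase $\phi$ is sent to one of phase $c_i\pm\phi$. It remains to show that the sign can be chosen uniformly.

The sign matters only when $2\phi\ne0$. Call such a strategy *nondegenerate*. If player $i$ has one, then $E_{\eta(i)}$ contains two phases that differ modulo $\pi$, so player $\eta(i)$ has one too. As $\eta$ was arbitrary, either all players have nondegenerate strategies or none has.

Suppose that nondegenerate strategies of two different players, with phases $\phi$ and $\psi$, had opposite signs. Then (4) would give $\phi-\psi=\pm(\phi+\psi)$, so $2\psi=0$ or $2\phi=0$. This is a contradiction. Since $n\ge2$, all the signs agree, and (3) follows. ∎

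For instance, taking $\eta=\mathrm{id}$ and $g=e_1$ in (3) forces a switching map for some player. Under $(*)$, this excludes all the sets $\{U(\theta,\alpha,k\alpha):\theta\in[0,\pi],\ \alpha\in[0,\pi/2]\}$ of [3] with $0\le k<1$, because their two types occupy arcs of different lengths.

## 4 Cooperation in invariant schemes

Fix an outcome $x$ of a classical game, and put

$$R_i=u_i(x),\quad T_i=u_i(x+e_i),\quad P_i=u_i(\bar x),\quad S_i=u_i(\bar x+e_i).$$

We call a monomial profile *certain* if $\Phi=0$, or if $\Phi=\pi$ and $\gamma=\pi/2$. Its outcome is its type vector in the first case and the complement in the second.

Under $(*)$, Lemma 1 shows that these are the only profiles with a deterministic outcome. Mixed strategies add nothing: if the outcome is almost surely $x$, independence makes the types almost surely constant, and independent phases with a constant sum are constant too.

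Take a certain profile with outcome $x$. Suppose that player $i$ deviates from $(t_i,\phi_i)$ to a monomial strategy whose phase is at distance $d\in[0,\pi]$ from $\phi_i$. By Lemma 1(a), she receives

$$\begin{aligned}&R_i-(R_i-P_i)\sin^2\gamma\,\sin^2(d/2)&&\text{if she keeps her type},\\&T_i-(T_i-S_i)\sin^2\gamma\,\sin^2(d/2)&&\text{if she changes it}.\end{aligned}\tag{5}$$

Defection is thus deterred by the *gap*

$$\Delta_i=\inf\{\operatorname{dist}(\phi_i,\psi):(t_i+1,\psi)\in E_i\}.$$

The next lemma shows how invariance limits the gaps.

**Lemma 3.** *Assume $(*)$. Suppose that a certain profile of an invariant scheme has gaps $\Delta_1,\dots,\Delta_n$, not all zero. Then:*

(a) *every $E_i$ contains $(0,\pi)$ and $(1,\pi)$, and every $\Delta_i\le\pi/2$;*

(b) *if $n$ is odd, then $\sum_i\Delta_i\le(n-1)\pi/2$;*

(c) *if $n$ is even and $\gamma<\pi/2$, then $\min_i\Delta_i\le\max(\pi/4,\ \pi/2-\pi/n)$.*

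*Proof.* By Proposition 1, any phase set is carried onto any other by a rotation or a reflection. Let $K$ be the group of all data $(g,\varepsilon,\nu,c)$ that satisfy (3) with $\eta=\mathrm{id}$. Consider the homomorphisms $a_i=g_i+\varepsilon$ and $b=(1-\nu)/2$ from $K$ to $\mathbb Z_2$.

Every $g$ occurs in $K$, so the $a_i$ are distinct. If $\gamma<\pi/2$, they are also nonzero. By $(*)$, some $a_i$ is therefore neither $0$ nor $b$, so it does not vanish on $\ker b$. Thus $E_i$ is preserved by a switching rotation, and hence so is every phase set.

Choose $j$ with $\Delta_j>0$. Let $H\subseteq\mathbb T$ be the group of angles of the rotations that preserve $E_j$. Rotating the classical strategies gives $\mathbb Z_2\times H\subseteq E_j$. So $H$ is not dense, and it is finite cyclic.

The switching rotation by the angle $0$ does not preserve $E_j$, because $\Delta_j>0$. Hence each angle in $H$ belongs to exactly one rotation preserving $E_j$, and switching defines a homomorphism of $H$ onto $\mathbb Z_2$. It follows that $H$ is generated by $\pi/k$ for some integer $k\ge1$, and that the rotation by $\pi/k$ is switching. The same $k$ serves all players.

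Write $\|\phi\|$ for the distance from $\phi$ to $\pi\mathbb Z$. Since $\mathbb Z_2\times H\subseteq E_i$ and $\pi\in H$, we obtain

$$\Delta_i\le\frac\pi{2k},\qquad\Delta_i\le\|\phi_i\|\qquad\text{for all }i.$$

This proves (a).

We will use the identity $\|\psi-\pi/2\|=\pi/2-\|\psi\|$ and the following case of the triangle inequality:

$$\sum_i\psi_i\equiv\frac\pi2\pmod\pi\quad\Longrightarrow\quad\sum_i\|\psi_i\|\ge\frac\pi2.\tag{6}$$

For odd $n$, (6) applies to $\psi_i=\phi_i-\pi/2$, because $\sum\phi_i\in\pi\mathbb Z$. This gives (b).

For (c), suppose that $\delta=\min_i\Delta_i>\pi/4$. Then $k=1$. An element of $K$ with $\nu=1$ has $c_i=\pi g_i$ and $\sum c_i=0$, so $|g|$ is even. Consequently, an element with $g=e_1$ has $\nu=-1$. Compose its first map with the switching rotation by $\pi$. We obtain non-switching reflections $\phi\mapsto2\mu_i-\phi$ of the sets $E_i$ with

$$\sum_i\mu_i\equiv\frac\pi2\pmod\pi.$$

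Each $E_i$ has only one non-switching reflection, since two would compose to a nontrivial non-switching rotation. So a rotation or reflection carrying $E_j$ onto $E_i$ sends $\mu_j$ to $\mu_i$ modulo $\pi$.

Put $d_i=\|\phi_i-\mu_i\|$ and $h_j=\|\mu_j\|$. The two classical strategies in $E_j$ are sent to strategies of both types with a common phase $\psi$, where $\|\psi-\mu_i\|=h_j$. By its symmetries, $E_i$ then contains both types at all the phases $\mu_i\pm h_j+\pi\mathbb Z$. Therefore

$$\delta\le|d_i-h_j|\qquad\text{for all }i,j.$$

All these numbers lie in $[0,\pi/2]$, and $\delta>\pi/4$. Hence one of the families $(d_i)$, $(h_j)$ lies entirely below $\pi/4$ and the other entirely above it.

Both $\sum\mu_j$ and $\sum(\phi_i-\mu_i)$ are congruent to $\pi/2$ modulo $\pi$. By (6), the lower family has a member that is at least $\pi/(2n)$. As $n$ is even, (6) still applies after subtracting $\pi/2$ from every term. So the upper family has a member that is at most $\pi/2-\pi/(2n)$. Comparing these two members gives $\delta\le\pi/2-\pi/n$. ∎

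All these bounds are attained, which gives our main result.

**Proposition 2.** *Assume $(*)$. Suppose that the payoffs $T_i,R_i,P_i,S_i$ at the outcome $x$ do not depend on $i$, and that $T>R$. Then some invariant scheme sustains $x$ if and only if $P\le R$ and (1) holds.*

*Proof.* Put $\Delta=\pi/2-\pi/m$, so that (1) reads $T-R\le(T-S)\sin^2\gamma\sin^2(\Delta/2)$.

Suppose that $x$ is sustained. By (5), we have $T>S$ and

$$T-R\le(T-S)\sin^2\gamma\,\sin^2(\Delta_i/2)\qquad\text{for all }i.$$

In particular, the gaps are positive. Lemma 3 gives $\min_i\Delta_i\le\Delta$, which proves (1). By Lemma 3(a), each player can keep her type and change her phase, so (5) also gives $P\le R$.

For the converse, we construct an invariant scheme in which all components of all strategies lie in the phase sets, together with a certain profile whose gaps equal $\Delta$. The maps (3) with $\eta=\mathrm{id}$ move this profile to one with outcome $x$ and the same gaps. By (5) and Lemma 1(b), the new profile is an equilibrium. In each construction all players use type $0$.

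For $\ell\ge0$ put

$$E(\ell)=\big(\{0\}\times[0,\pi+\ell]\big)\cup\big(\{1\}\times[\pi,2\pi+\ell]\big).$$

This set is preserved by the switching rotation by $\pi$ and by the non-switching reflection $\phi\mapsto\pi+\ell-\phi$.

If all players have this phase set, then permutations of players satisfy (3) with identity maps. The relabelling $g=e_1$ satisfies (3) with $\varepsilon=0$, $\nu=-1$ and $c_i=\pi+\ell+\pi g_i$, provided that $n(\pi+\ell)\equiv\pi\pmod{2\pi}$. Under this condition $D(E(\ell))$ is invariant. The strategy $(0,\phi)$ with $\ell\le\phi\le\pi$ has gap $\min(\phi-\ell,\pi-\phi)$.

*Odd $n$.* Use $D(E(0))$ and $\phi_i=\pi/2\pm\pi/(2n)$, with the sign chosen so that $4$ divides $n\pm1$. Then $\Phi=0$, and the gaps are $\pi/2-\pi/(2n)$.

*Even $n\geq4$ and $\gamma<\pi/2$.* Use $D(E(\pi/n))$. Take $\phi_i=\pi/2$ if $4$ divides $n$, and $\phi_i=\pi/2+\pi/n$ otherwise. Then $\Phi=0$, and the gaps are $\pi/2-\pi/n$.

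*Even $n$ and $\gamma=\pi/2$.* Use the set $G$ of Example 1. Its phase set is $E(0)$, which contains all its components. Take $\phi_i=\pi/2$. Then $\Phi\in\pi\mathbb Z$, and the gaps are $\pi/2$.

*$n=2$ and $\gamma<\pi/2$.* Let $E_1$ consist of $(0,\pm\pi/4)$, $(1,\pi\pm\pi/4)$, and both types at every multiple of $\pi/2$. Let $E_2$ be its image under the non-switching rotation by $\pi/2$. Condition (3) holds for the exchange of players with $\nu=1$ and $c=(\pi/2,-\pi/2)$. It holds for $g=e_1$ with $\nu=-1$ and $c=(\pi,\pi)$. These two relabellings generate all the others. Use $D(E_1)$, $D(E_2)$ and the phases $(-\pi/4,\pi/4)$. Then $\Phi=0$, and the gaps are $\pi/4$. ∎

In the maximally entangled scheme of [4], symmetry of the payoffs can be dropped, and $G$ is optimal for all the games in question.

**Proposition 3.** *Let $n\ge3$ and $\gamma=\pi/2$. Suppose that $S_i\le R_i$ for all $i$, and that $T_i>R_i$ for some $i$. Define $\vartheta_i\in[0,\pi]$ by $\sin^2(\vartheta_i/2)=(T_i-R_i)/(T_i-S_i)$ if $T_i>R_i$, and put $\vartheta_i=0$ otherwise. The following are equivalent:*

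1. *some invariant scheme sustains $x$;*
2. *the scheme $D_1=\dots=D_n=G$ sustains $x$;*
3. *$P_i\le R_i$ and $2R_i\ge T_i+S_i$ for all $i$, and, if $n$ is odd, $\sum_i\vartheta_i\le(n-1)\pi/2$.*

*Proof.* Example 1 shows that (2) implies (1).

Assume (1). By (5), $\Delta_i\ge\vartheta_i$, so some gap is positive. The inequality $\vartheta_i\le\pi/2$ is equivalent to $2R_i\ge T_i+S_i$. Hence (3) follows from (5) and Lemma 3(a),(b).

Assume (3). As each $\phi_i$ runs over $[\vartheta_i,\pi-\vartheta_i]$, the sum $\Phi$ covers an interval with centre $n\pi/2$ and radius $\sum_i(\pi/2-\vartheta_i)$. This interval meets $\pi\mathbb Z$. So $G$ has a certain profile with gaps at least $\vartheta_i$, and we conclude as in Proposition 2. ∎

**Example 2.** In the public goods game each player may contribute one unit. The total is multiplied by $M\in(1,n)$ and shared equally. Here $P<R$ and

$$\frac{T-R}{T-S}=\frac{n-M}{n+(n-2)M}<\frac12 .$$

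Let $\gamma=\pi/2$. For even $n$, full contribution is sustained for every $M$. For odd $n$, it can be sustained by an invariant scheme exactly when

$$M\ge\frac{n(1+s)}{n-(n-2)s},\qquad s=\sin\frac\pi{2n}.$$

With three players and $M<9/5$, no invariant scheme sustains it, whatever the entanglement.

**Example 3.** In the two-player dilemma with $(T,R,P,S)=(5,3,1,0)$, the original strategy set sustains cooperation for $\sin^2\gamma\ge2/5$ [3, 8]. By Proposition 2, no invariant scheme does so for any $\gamma<\pi/2$, because $2/5>(1-\sin\frac\pi4)/2$.

The comparison is reversed in the $n$-player dilemma of [3], where $(T,R,P,S)=(4n-3,4n-5,1,0)$. The cooperative equilibrium found there requires

$$\sin^2\gamma\ge\frac4{(4n-3)(1-\cos\frac{2\pi}n)},$$

which is impossible for large $n$. The optimal invariant schemes need only $\sin^2\gamma\ge(1+o(1))/n$.

Lemma 1(c) fails for two maximally entangled players. In this remaining case we prove a weaker converse.

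**Proposition 4.** *Let $n=2$ and $\gamma=\pi/2$, with common payoffs $T>R>S$ and $P<R$ at the outcome $x$. If $2R\ge T+S$, then $G$ sustains $x$. If $2R<T+S$, then no invariant scheme sustains $x$ once $P$ is sufficiently close to $R$.*

*Proof.* The construction with $G$ in Proposition 2 did not use $(*)$, so it gives the first claim.

For the second claim, put $\lambda=(T-R)/(R-S)>1$ and $\epsilon=(R-P)/(R-S)$. Suppose that $x$ is sustained by invariant schemes for a sequence $\epsilon\to0$. Let $X,Y,W$ be the probabilities of $x+e_1$, $x+e_2$ and $\bar x$. At the equilibrium, all deviations of player 1 satisfy $\lambda X\le Y+\epsilon W$. All deviations of player 2 satisfy $\lambda Y\le X+\epsilon W$.

Consider an auxiliary game with expected payoffs $v_1=X+\epsilon W$ and $v_2=Y+\epsilon W$, shifted by constants so that their ranges are disjoint. The equilibrium profile has $v_1=v_2=0$. Deviations of player 1 satisfy $\lambda v_1-v_2\le\lambda\epsilon$, and symmetrically for player 2.

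Apply invariance to this game. For every outcome $y$ we get a profile that produces $y$ surely and whose deviations satisfy

$$\lambda X-Y\le\lambda\epsilon\ \text{ for player 1},\qquad\lambda Y-X\le\lambda\epsilon\ \text{ for player 2}.\tag{7}$$

Here $X$ and $Y$ now denote the probabilities of $y+e_1$ and $y+e_2$.

We pass to quaternions, following Landsburg [12]. Put

$$\begin{aligned}q&=\operatorname{Re}z_1(0)+\operatorname{Re}z_1(1)\,\mathbf i+\operatorname{Im}z_1(1)\,\mathbf j-\operatorname{Im}z_1(0)\,\mathbf k,\\ r&=\operatorname{Re}z_2(0)+\operatorname{Im}z_2(1)\,\mathbf i+\operatorname{Re}z_2(1)\,\mathbf j-\operatorname{Im}z_2(0)\,\mathbf k.\end{aligned}$$

By (2), the probabilities of $00,10,01,11$ are the squared coordinates of $qr$ along $1,\mathbf i,\mathbf j,\mathbf k$. We name the outcomes by these units. The classical strategies are $q=1,\mathbf i$ and $r=1,\mathbf j$.

Let $(q_y,r_y)$ be the profiles found above, so that $q_yr_y=\pm y$. For a deviation $q$, the numbers $X,Y$ are the squared $\mathbf i$- and $\mathbf j$-coordinates of $qq_y^{-1}$. For a deviation $r$, they are those of $y^{-1}q_yr$. Passing to a convergent subsequence, we may put $\epsilon=0$ in (7) for all deviations to classical strategies and to the $q_y$ and $r_y$.

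Write $q_y=a+b\mathbf i+c\mathbf j+d\mathbf k$. The classical deviations of player 1 give $\lambda b^2\le c^2$ and $\lambda a^2\le d^2$.

For $y=1$ and $y=\mathbf j$, the deviation $r=y$ gives $\lambda c^2\le b^2$. Hence $b=c=0$ and $a^2<d^2$. For $y=\mathbf i$, the deviation $r=1$ gives $\lambda d^2\le a^2$. Hence $a=d=0$ and $b^2<c^2$.

So the lines through $q_1$, $q_{\mathbf j}$ and $\mathbf iq_{\mathbf i}$ lie in the plane spanned by $1$ and $\mathbf k$, and each makes an angle less than $\pi/4$ with the line $\mathbb R\mathbf k$.

At $y=\mathbf i$, a deviation $q\in\{q_1,q_{\mathbf j}\}$ gives $X=\langle q,\mathbf iq_{\mathbf i}\rangle^2=1-Y$. At $y=1$, the deviation $r_{\mathbf j}$ gives $Y=\langle q_1,q_{\mathbf j}\rangle^2=1-X$. By (7), all three squared inner products are less than $1/2$. The three lines are therefore pairwise more than $\pi/4$ apart. This is impossible within a sector of angle $\pi/2$. ∎

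## 5 Conclusions

Preservation of strong isomorphism does not force the strategy set $\mathsf{SU}(2)$, and it does not eliminate cooperative equilibria. It restricts them by a precise amount. For $n\ge3$, and for two players with non-maximal entanglement, an invariant scheme can withstand exactly the temptations allowed by (1).

The parity effect comes from the requirement that the phases in a deterministic profile add up to a multiple of $\pi$. The jump at $\gamma=\pi/2$ comes from a symmetry that exists only at maximal entanglement, namely the case $\varepsilon=1$ of (3).

We have not classified the non-monomial parts of invariant strategy sets, and our bounds say nothing about equilibria with a random outcome. For two maximally entangled players with $2R<T+S$, the exact dependence of the threshold on $P$ is left open.
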